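# STABILITY AND CONVERGENCE OF VALUE AND POLICY ITERATION UNDER SPLINE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies value and policy iteration when the value function is interpolated by tensor-product splines of odd degree, at least three, on a uniform grid of size $h$. The resulting Bellman operator is not monotone, and the usual contraction argument fails for realistic discount factors. We consider strongly concave growth models with a $C^2$ return function, interior solutions, and finitely many exogenous states. For at most four capital stocks and every discount factor, we prove that the linearized scheme is stable in the maximum norm, uniformly over fine grids. On such grids the spline Bellman equation has a locally unique solution, with error $O(h^4)$ for cubic splines and a $C^4$ value function. Within a radius proportional to $h^2$, successive approximations converge to it geometrically and policy iteration converges quadratically. Successive approximations also converge from a class of smooth concave initial functions that does not depend on the grid. These results hold in every dimension if the optimal policy is a contraction. In general the number four is sharp: for five or more stocks and every discount factor close to one, there is a model in which uniform stability fails.

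**Key words.** policy iteration, successive approximations, spline interpolation, maximum-norm stability, optimal growth

**AMS subject classifications.** 90C39, 65D07, 65M12, 91B62

## 1. Introduction

The purpose of this paper is to determine when dynamic programming with ordinary spline interpolation is stable. Santos and Rust (2004) analyze policy iteration for strongly concave growth models under piecewise linear interpolation. They point out that most of their analysis carries over to other schemes if the discretized operator is monotone and has a fixed point, and that splines may violate these requirements. Splines are nevertheless attractive. For a smooth function, cubic interpolation reaches a given accuracy with roughly the square root of the number of nodes that linear interpolation needs. Can the economic assumption of strong concavity take the place of the numerical assumption of monotonicity?

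We show that, for smooth interior solutions, the answer depends on the number $\ell$ of capital stocks. If $\ell\le4$, the powers of the linearized spline Bellman operator decay geometrically, uniformly over fine uniform grids, for every discount factor $\beta<1$. No turnpike property is required. From this estimate we obtain a fixed point with the full accuracy of the spline, and local convergence of the unmodified algorithms. If $\ell\ge5$, the estimate can fail, although it remains true when the optimal policy is a contraction.

The threshold has a simple explanation. Spline weights change sign, but the Fourier transform of the cardinal spline is nonnegative. Interpolation therefore acts on frequencies as a Markov transition. As a result, the weights produced by any number of interpolations and affine moves have Euclidean norm at most one. If optimal paths from neighboring initial stocks separate by a factor $\Gamma$ over $N$ periods, these weights occupy about $\Gamma^\ell$ nodes, so their absolute sum is at most about $\Gamma^{\ell/2}$. Strong concavity forces $\beta^N\Gamma^2$ to tend to zero in mean. Discounting thus prevails when $\ell/2\le2$, and we show that neither exponent can be improved enough to reach $\ell=5$.

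Section 2 reviews earlier work. Sections 3 and 4 present the model and the algorithms. Section 5 proves the stability estimates, and section 6 derives the convergence results. Section 7 constructs the example with five or more stocks. Section 8 concludes.

## 2. Background

The standard theory treats the discretized Bellman operator as a contraction in the maximum norm. It covers linear interpolation and other nonexpansive approximations (Gordon (1995), Stachurski (2008)). For smooth, strongly concave models, Santos and Vigo-Aguiar (1998) obtain errors $O(h^2)$ in the value function and $O(h)$ in the policy. Santos and Rust (2004) prove local quadratic convergence of policy iteration, with a constant of order $h^{-2}$, when the discrete fixed point is concave and its policy avoids the nodes.

Cardinal cubic interpolation has maximum norm $(1+3\sqrt3)/4\approx1.55$ in each coordinate (Richards (1975)). Hence the same argument covers at best $\beta<0.65$ for one stock and $\beta<0.18$ for four. Splines have long been used in spite of this (Daniel (1976), Johnson et al. (1993)). Their possible instability is discussed by Judd and Solnick (1994) and by Bauer, Grüne, and Semmler (2006). Known remedies change the scheme, by preserving shape (Judd and Solnick (1994), Cai and Judd (2013)) or by truncating the interpolant (Warin (2013)). For almost monotone schemes, Bokanowski et al. (2015) show that the iterates approach a set whose size is governed by the defect of monotonicity. We know of no earlier proof that the unmodified spline scheme has an attracting fixed point of full order on all fine grids when $\beta$ is near one.

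Several of our tools come from other settings. Nonnegativity of the Fourier transform is used for interpolatory subdivision by Deslauriers and Dubuc (1989) and Micchelli (1996). It is used for the $L^2$ stability of semi-Lagrangian advection schemes by Ferretti (2010) and Ferretti and Mehrenberger (2020). The passage between Euclidean and maximum-norm bounds, and the growth caused by dispersion, are classical for difference schemes (Thomée (1965)). So is the derivation of nonlinear convergence from linear stability (Strang (1964)). Romero et al. (2026) use a limit in units of grid cells to study monotone interpolation near an equilibrium. Our contribution is a maximum-norm estimate along arbitrary optimal paths, its combination with strong concavity, and the resulting sharp dimension.

## 3. A smooth model of economic growth

Let $K=[0,1]^\ell$. Any box reduces to this one by a change of units. The exogenous state follows a Markov chain with transition matrix $Q$ on a finite set $Z$, and $S=K\times Z$. For $0<\beta<1$ the Bellman operator is

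$$
(TV)(k,z)=\max_{k':\,(k,k',z)\in\Omega}\Big\{v(k,k',z)+\beta\sum_{z'}Q(z,z')V(k',z')\Big\}.\tag{3.1}
$$

A selection of maximizers is called *greedy* for $V$. We write $|\cdot|$ for Euclidean norms of vectors and matrices, and $\|\cdot\|$ for maximum norms and the operator norms they induce. Concavity and derivatives refer to the capital stocks, and smoothness is understood up to the boundary of $K$.

*Assumption 1.* The set $\Omega$ is the graph of a continuous correspondence from $S$ to $K$ with nonempty compact values. Each section $\Omega_z\subset K\times K$ is convex.

*Assumption 2.* The function $v$ is continuous. For some $\eta>0$, the function $v(k,k',z)+\frac\eta2|k'|^2$ is concave on each $\Omega_z$.

These are the assumptions of Santos and Rust, for finite $Z$. They imply that $T$ preserves continuity and concavity, and that its fixed point $V^*$ has a unique, continuous greedy policy $g$. We add smoothness and interiority.

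*Assumption 3.* For each $z$, the graph of $g(\cdot,z)$ lies in a set $O_z\subset\Omega_z$ that is relatively open in $K\times\operatorname{int}K$ and on which $v(\cdot,\cdot,z)$ is $C^2$.

Let $U$ be continuous and concave with greedy policy $g_U$, and let $\gamma$ be greedy for a continuous function $U'$. Adding the two optimality inequalities gives, at every state,

$$
\tfrac\eta2|\gamma-g_U|^2\le\beta\sum_{z'}Q(z,z')\big[(U'-U)(\gamma,z')-(U'-U)(g_U,z')\big].
$$

Therefore

$$
\|\gamma-g_U\|\le2\big(\|U'-U\|/\eta\big)^{1/2},\qquad \|\gamma-g_U\|\le\tfrac2\eta\|D(U'-U)\|,\tag{3.2}
$$

where the second bound requires $U'-U$ to be $C^1$.

Call a concave $C^2$ function $U_0$ *regular* if the greedy policies $g_n$ of all the functions $U_n=T^nU_0$ have their graphs in the sets $O_z$. By (3.2), every concave $C^2$ function sufficiently close to $V^*$ in the maximum norm is regular. Such functions exist by mollification.

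The next lemma is essentially due to Santos (1991). We prove the form that we need. Along an optimal path, let $G_n=Dg(k_{n-1},z_{n-1})\cdots Dg(k_0,z_0)$ be the Jacobian of $k_n$ with respect to $k_0$.

LEMMA 3.1. *Under Assumptions 1–3, $V^*$ is $C^2$ and $g$ is $C^1$. If $U_0$ is regular, then $U_n\to V^*$ in $C^2$ and $g_n\to g$ in $C^1$. Moreover, there are $C$ and $\theta_0<1$ such that, from every initial state,*

$$
\beta^nE|G_n|^2\le C\theta_0^n.\tag{3.3}
$$

*Proof.* Fix a regular $U_0$. By (3.2), $g_n\to g$ uniformly. The implicit function theorem shows inductively that $g_n$ is $C^1$ and $U_n$ is $C^2$, with $DU_{n+1}=D_1v(k,g_n,z)$.

Let $W_n=-D^2U_n$, and let $H_n(s)[y,y']$ be the quadratic form of minus the Hessian of $v$ at $(k,g_n(s),z)$. The forms $H_n$ converge uniformly, and $H_n[y,y']\ge\eta|y'|^2$. Differentiating once more,

$$
y^\top W_{n+1}(s)y=\min_{y'}\Big\{H_n(s)[y,y']+\beta\sum_{z'}Q(z,z')\,y'^\top W_n(g_n(s),z')y'\Big\},\tag{3.4}
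$$

with minimizer $y'=Dg_n(s)y$. The choice $y'=0$ shows that $0\le W_n\le\Lambda I$ for some $\Lambda$ independent of $n$.

Iterating (3.4) represents $W_{n+m}$ as the value matrix of an $m$-period linear-quadratic problem with terminal matrix $W_n$. Let $X_{n,m}$ be the value matrix when the terminal matrix is replaced by zero. In either problem, the value matrices $X_t$ at the successive dates lie between $0$ and $\Lambda I$. The optimal sequence $y_t$ therefore satisfies

$$
y_t^\top X_ty_t\ge\eta|y_{t+1}|^2+\beta E_t\,y_{t+1}^\top X_{t+1}y_{t+1}\ge(\beta+\eta/\Lambda)\,E_t\,y_{t+1}^\top X_{t+1}y_{t+1}.
$$

With $\theta_0=\beta/(\beta+\eta/\Lambda)$, this yields

$$
\beta^mE|y_m|^2\le(\Lambda/\eta)\,\theta_0^{m-1}|y_0|^2.\tag{3.5}
$$

Using the optimal sequence of the second problem in the first, we get

$$
0\le W_{n+m}-X_{n,m}\le(\Lambda^2/\eta)\,\theta_0^{m-1}I.
$$

For fixed $m$, the matrices $X_{n,m}$ converge uniformly as $n\to\infty$, because $g_n$ and $H_n$ do. Hence $W_n$ is uniformly Cauchy. The minimizers in (3.4) then converge as well, which proves the assertions on smoothness and convergence. Finally, (3.4) holds in the limit, so (3.5) applies to $y_m=G_my_0$. Summing over a basis gives (3.3). □

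## 4. Value and policy iteration in a space of splines

### 4.1. Formulation of the algorithms

Fix an even integer $p\ge4$. The splines have degree $p-1$, so $p=4$ is the cubic case. The cardinal spline $\phi$ on $\mathbb R$ has Fourier transform

$$
\widehat\phi(\xi)=\int\phi(x)e^{-i\xi x}\,dx=\frac{\xi^{-p}}{\sum_{m\in\mathbb Z}(\xi+2\pi m)^{-p}},
$$

extended by continuity. We use the following facts from Schoenberg (1973). The function $\phi$ is even and $C^{p-2}$. It equals one at $0$ and vanishes at the other integers. It decays exponentially together with its derivatives. The formula $\sum_jf(j)\phi(x-j)$ reproduces polynomials of degree less than $p$.

We also write $\phi$ for the tensor product on $\mathbb R^\ell$. Since $p$ is even,

$$
\widehat\phi\ge0,\qquad\sum_{m\in\mathbb Z^\ell}\widehat\phi(\xi+2\pi m)=1,\qquad\min_{[-\pi,\pi]^\ell}\widehat\phi>0.\tag{4.1}
$$

Let $h=1/M$ for a large integer $M$, and let $K^h=K\cap h\mathbb Z^\ell$. A vector $u$ of nodal values on $K^h\times Z$ is interpolated by

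$$
I^hu(k,z)=\sum_{x\in K^h}\phi^h_x(k)\,u(x,z).
$$

We admit any end conditions for which the following properties hold.

- **(I1)** $I^h$ interpolates, and it reproduces polynomials of degree less than $p$.
- **(I2)** Each $\phi_x^h$ is $C^2$. For some $a>0$ and $C$ independent of $h$, we have $h^r|D^r\phi^h_x(k)|\le Ce^{-2a|k-x|/h}$ for $r=0,1,2$.
- **(I3)** As $h\to0$, $\phi^h_x(k)-\phi((k-x)/h)\to0$, uniformly in $x\in K^h$ and in $k$ on compact subsets of $\operatorname{int}K$.

These properties are preserved by tensor products. For every $p$, they hold if the data are extended beyond each end by the polynomial through the nearest $p$ nodes and the cardinal formula is then applied. This follows directly from the decay of $\phi$.

They also hold for the usual not-a-knot cubic spline. Its second derivatives at the second and next-to-last nodes are second difference quotients of the data, and the two end values follow by linear extrapolation. The remaining ones solve the tridiagonal system with rows $(1,4,1)$. The Neumann series of that system has ratio $1/2$, and its $n$th term couples nodes at most $n$ cells apart. This gives (I2), and comparison with the same series on $\mathbb Z$ gives (I3).

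Decreasing $a$ if necessary, we may assume that $\phi$ and its first two derivatives are $O(e^{-2a|x|})$. Then there is a constant $B$ such that

$$
\sum_j|\phi(y-j)|e^{a|y-j|}\le B,\qquad\sum_x|\phi_x^h(k)|e^{a|k-x|/h}\le B.\tag{4.2}
$$

For a policy $\gamma$, put $v_\gamma(k,z)=v(k,\gamma(k,z),z)$. Define, at the nodes,

$$
T^hu=T(I^hu),\qquad P_\gamma u(k,z)=\sum_{z'}Q(z,z')\,I^hu(\gamma(k,z),z').
$$

We say that $\gamma$ is greedy for $u$ if it is greedy for $I^hu$. The two algorithms are the following.

(i) *Successive approximations:* Set $u_{n+1}=T^hu_n$.

(ii) *Policy iteration:* Choose $\gamma_n$ greedy for $u_n$, and solve $(I-\beta P_{\gamma_n})u_{n+1}=v_{\gamma_n}$.

The rows of $P_\gamma$ sum to one, but in general they have negative entries. It is therefore not evident that the system in (ii) is solvable.

### 4.2. Consistency and linearization

When a function is used as a nodal vector, its restriction to the nodes is meant. For a $C^2$ function $U$, let

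$$
\varepsilon_h(U)=\sum_{r=0}^2h^r\|D^r(I^hU-U)\|.
$$

Subtract a Taylor polynomial at the point of evaluation and apply (I1)–(I2). This shows that $\varepsilon_h(U)=o(h^2)$, uniformly on compact subsets of $C^2$, and that $\varepsilon_h(U)=O(h^r)$ if $U$ is $C^r$ with $3\le r\le p$. Property (I2) also gives

$$
h^r\|D^rI^hu\|\le C\|u\|\quad(r\le2),\qquad\|P_\gamma\|\le C,\qquad\|P_\gamma-P_{\gamma'}\|\le Ch^{-1}\|\gamma-\gamma'\|.\tag{4.3}
$$

LEMMA 4.1. *Let Assumptions 1 and 2 hold, and let $U$ be concave and $C^2$. Then $\|T^hU-TU\|\le\varepsilon_h(U)$ at the nodes. If $u$ and $u'$ are within $\delta$ of $U$, and $\gamma$ is greedy for $u$, then*

$$
\|\gamma-g_U\|\le Ch^{-1}(\delta+\varepsilon_h(U)),\qquad\|P_\gamma-P_{g_U}\|\le Ch^{-2}(\delta+\varepsilon_h(U)),\tag{4.4}
$$

$$
\|T^hu-T^hu'-\beta P_{g_U}(u-u')\|\le Ch^{-2}(\delta+\varepsilon_h(U))\,\|u-u'\|.\tag{4.5}
$$

*The constant $C$ depends only on $\eta$ and the interpolation rule.*

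*Proof.* The first claim holds because $T$ is a contraction. The bounds (4.4) follow from (3.2) and (4.3). If $\gamma'$ is greedy for $u'$, maximization alone gives the componentwise inequalities

$$
\beta P_{\gamma'}(u-u')\le T^hu-T^hu'\le\beta P_\gamma(u-u').\tag{4.6}
$$

Together with (4.4), they imply (4.5). □

Inequality (4.6) is the support inequality of Puterman and Brumelle (1979). It does not require nonnegative weights.

## 5. Stability of the linearized scheme

We first treat affine policies on the infinite lattice. We then show that smooth policies reduce to this case when distances are measured in grid cells.

### 5.1. Affine policies

Given matrices $A_t$, vectors $b_t$, and $j_0\in\mathbb Z^\ell$, define weights on $\mathbb Z^\ell$ by

$$
c_0=\delta_{j_0},\qquad c_{t+1}(j')=\sum_jc_t(j)\,\phi(A_tj+b_t-j').\tag{5.1}
$$

Let $y_0=j_0$ and $y_{t+1}=A_ty_t+b_t$.

LEMMA 5.1. *Let $\Gamma=\max_{1\le t\le N}|A_{N-1}\cdots A_t|$, where the empty product is the identity. Then*

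$$
\sum_jc_N(j)^2\le1,\qquad\sum_j|c_N(j)|\le C(N\Gamma)^{\ell/2},
$$

*with $C$ depending only on $p$ and $\ell$.*

*Proof.* Poisson's summation formula reads

$$
\sum_j\phi(y-j)e^{i\xi\cdot j}=\sum_m\widehat\phi(\xi+2\pi m)e^{i(\xi+2\pi m)\cdot y}.
$$

Hence $\widehat c_t(\xi)=\sum_jc_t(j)e^{i\xi\cdot j}$ satisfies

$$
\widehat c_{t+1}(\xi)=\sum_m\widehat\phi(\xi+2\pi m)\,e^{i(\xi+2\pi m)\cdot b_t}\,\widehat c_t\big(A_t^\top(\xi+2\pi m)\big).\tag{5.2}
$$

By (4.1), $\sup|\widehat c_{t+1}|\le\sup|\widehat c_t|\le1$. Parseval's identity gives the first bound.

Next, expand $c_N$ as a sum over paths $(j_1,\dots,j_N)$. A path has jumps $w_{t+1}=A_tj_t+b_t-j_{t+1}$ and weight $\prod_t\phi(w_t)$. By (4.2), the paths with $\sum_t|w_t|>RN$ have total absolute weight at most $B^Ne^{-aRN}$. Fix $R\ge1$ so that this is at most one.

Since $j_N=y_N-\sum_{t=1}^NA_{N-1}\cdots A_tw_t$, every other path ends within $RN\Gamma$ of $y_N$. That ball contains at most $(3RN\Gamma)^\ell$ lattice points. The Cauchy–Schwarz inequality on the ball yields

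$$
\sum_j|c_N(j)|\le1+(3RN\Gamma)^{\ell/2}.\qquad\square
$$

### 5.2. Smooth policies

Fix $N$ and a sequence of shocks $z_0,\dots,z_{N-1}$. Given policies $\gamma_t$ and nodes $x_0$ and $x_0+hj_0$, define

$$
\mu_0=\delta_{x_0+hj_0},\qquad\mu_{t+1}(x')=\sum_{x\in K^h}\mu_t(x)\,\phi^h_{x'}(\gamma_t(x,z_t)).
$$

Extend $\mu_t$ by zero outside $K^h$. Taking expectations over the shocks,

$$
P_{\gamma_0}\cdots P_{\gamma_{N-1}}u(x_0+hj_0,z_0)=E\sum_x\mu_N(x)\,u(x,z_N).\tag{5.3}
$$

Let $x_{t+1}=\gamma_t(x_t,z_t)$, and write $x_t=h(m_t+f_t)$ with $m_t\in\mathbb Z^\ell$ and $f_t\in[0,1)^\ell$.

LEMMA 5.2. *Let $g:S\to\operatorname{int}K$ be any $C^1$ map, and fix $j_0$. Suppose that, along a sequence $h\to0$, each $\gamma_t\to g$ in $C^1$, each $x_t\to\bar x_t$, and each $f_t\to\bar f_t$. Define $c_N$ by (5.1) with $A_t=Dg(\bar x_t,z_t)$ and $b_t=\bar f_{t+1}-A_t\bar f_t$. Then*

$$
\sum_j(1+|j|)\,\big|\mu_N(h(m_N+j))-c_N(j)\big|\to0.
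$$

*Proof.* Expand $\mu_N$ over paths of nodes $h(m_t+j_t)$. Fix $(j_1,\dots,j_N)$. These nodes lie in $K$ for small $h$, because $\bar x_t$ is interior for $t\ge1$. Moreover,

$$
h^{-1}\big[\gamma_t(h(m_t+j_t),z_t)-h(m_{t+1}+j_{t+1})\big]\to A_tj_t+b_t-j_{t+1}.
$$

By (I3), the weight of this path converges to its weight in (5.1).

Let $J$ be the sum of the lengths of a path's jumps, measured in cells. The policies are uniformly Lipschitz, so $\max_t|j_t|\le C_N(1+J)$. The paths with $J\le R$ thus lie in a finite set independent of $h$. By (4.2), the remaining paths contribute at most

$$
2B^N\sup_{J>R}\big(1+C_N(1+J)\big)e^{-aJ}
$$

to the sum. Let $h\to0$ and then $R\to\infty$. □

We can now prove the main estimate.

THEOREM 5.3. *Let Assumptions 1–3 hold. Suppose that $\ell\le4$ or, more generally, that for some $C$ and $\theta_1<1$,*

$$
\beta^nE|G_n|^{\ell/2}\le C\theta_1^n\quad\text{for all }n\text{ and all initial states}.\tag{5.4}
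$$

*Then there are $C_0$, $\theta<1$, $h_0>0$, and $\delta_0>0$ such that*

$$
\beta^n\|P_{\gamma_0}\cdots P_{\gamma_{n-1}}\|\le C_0\theta^n
$$

*for all $n$, all $h\le h_0$, and all maps $\gamma_t:S\to K$ with $\|\gamma_t-g\|_{C^1}\le\delta_0$.*

*Proof.* If $\ell\le4$, then $|G_n|^{\ell/2}\le1+|G_n|^2$, and (5.4) follows from (3.3).

Fix $N$. Consider any sequence along which $h\to0$ and each $\gamma_t\to g$ in $C^1$. For each $h$, choose a row of the product with the largest absolute sum. There are finitely many shock sequences of length $N$. We may therefore pass to a subsequence on which $z_0$ is constant and Lemma 5.2 applies to all of them. The limits $\bar x_t$ form an optimal path. By (5.3) and Lemma 5.1,

$$
\limsup\,\beta^N\|P_{\gamma_0}\cdots P_{\gamma_{N-1}}\|\le CN^{\ell/2}\sup_{s\in S}\beta^NE_s\,\Gamma^{\ell/2}.
$$

Conditionally on the state at date $t$, the matrix $A_{N-1}\cdots A_t$ is distributed as $G_{N-t}$ started from that state. Bounding the maximum in $\Gamma$ by a sum, we obtain

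$$
\beta^NE_s\,\Gamma^{\ell/2}\le C\sum_{t=1}^N\beta^t\theta_1^{N-t}\le CN\max(\beta,\theta_1)^N.
$$

Choose $N$ so that the upper limit is less than $1/2$. Then there are $h_0$ and $\delta_0$ for which every admissible product of $N$ factors $\beta P_\gamma$ has norm at most $1/2$. Divide a general product into blocks of length $N$, and bound the remaining factors by (4.3). □

### 5.3. Contracting policies

Condition (5.4) holds in every dimension if $\|Dg\|\le1$. For a strict contraction we can say more: the spline matrices are power bounded, as Markov matrices are, and discounting plays no part.

THEOREM 5.4. *Let $\ell$ be arbitrary. Let $\mathcal G$ be a $C^1$-compact set of maps $g:S\to\operatorname{int}K$ with $\|Dg\|\le\lambda<1$. Then there are $C_0$ and $h_0>0$ such that $\|P_g^n\|\le C_0$ for all $n$, all $g\in\mathcal G$, and all $h\le h_0$.*

*Proof.* Consider (5.1) with $|A_t|\le\lambda$. Let $c_t$ start from $0$ and $c_t'$ from an adjacent lattice point, and let $y_t$ be the orbit of $0$. Put $M_t=\sum_j|c_t(j)|e^{a|j-y_t|}$. Then

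$$
M_{t+1}\le B\sum_j|c_t(j)|e^{a\lambda|j-y_t|}\le\tfrac12M_t+C.
$$

For the last inequality, separate the boundedly many $j$ with $Be^{-a(1-\lambda)|j-y_t|}>1/2$, and use $|c_t(j)|\le1$. Thus $c_t$, and likewise $c_t'$, has a uniformly bounded exponential moment about $y_t$. Both have total weight one. Hence $d_t=\widehat c_t-\widehat c_t'$ satisfies $|d_t(\xi)|\le C|\xi|$.

Let $D_t=\sup|d_t|\le2$. The function $d_t$ obeys (5.2), so $D_t$ is nonincreasing. Apply (5.2) $n$ times, reducing the frequency modulo $2\pi$ to $[-\pi,\pi]^\ell$ before each application. Reduction does not increase its length. By (4.1), the term with $m=0$ at every step has weight at least $\omega_0^n$ for some $\omega_0>0$. Its final frequency has length at most $\lambda^n\pi\sqrt\ell$. It follows that

$$
(D_{t+n}-C\lambda^n)_+\le(1-\omega_0^n)(D_t-C\lambda^n)_+.
$$

Since $n$ is arbitrary, $D_t\to0$, uniformly in the $A_t$ and $b_t$. Now $|c_t(j)-c_t'(j)|\le D_t$, so the exponential moments give

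$$
\sum_j(1+|j-y_N|)\,|c_N(j)-c_N'(j)|\to0\quad\text{uniformly as }N\to\infty.\tag{5.5}
$$

Let $[u]$ be the largest difference between the values of $u$ at adjacent nodes with the same $z$. The weights $\mu_N$ and $\mu_N'$ issued from adjacent nodes both sum to one. By (5.3), the difference between the values of $P_g^Nu$ at these nodes is at most

$$
\sqrt\ell\,[u]\;E\sum_j|j|\,|\mu_N-\mu_N'|(h(m_N+j)).
$$

In Lemma 5.2 we have $y_N=\bar f_N\in[0,1]^\ell$. Thus (5.5), compactness of $\mathcal G$, and the subsequence argument of Theorem 5.3 provide $N$ and $h_0$ such that $[P_g^Nu]\le\frac12[u]$ for $h\le h_0$.

Let $\bar P$ be the stochastic matrix defined like $P_g$ but with multilinear interpolation. Subtracting the value at a nearest node and using (I1)–(I2) gives $[P_gu]\le C[u]$ and $\|(P_g-\bar P)u\|\le C[u]$. Consequently $\sum_t[P_g^tu]\le C\|u\|$. The identity

$$
P_g^n=\bar P^n+\sum_{t=0}^{n-1}\bar P^{\,n-1-t}(P_g-\bar P)P_g^t
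$$

completes the proof. □

## 6. Convergence properties of the algorithms

### 6.1. The fixed point and local convergence

Let $u^*$ be the vector of nodal values of $V^*$, and let $\varepsilon_h=\varepsilon_h(V^*)$.

THEOREM 6.1. *Let Assumptions 1–3 hold, and suppose that $\|(\beta P_g)^n\|\le C_0\theta^n$ for all $n$, where $0<\theta<1$. There are positive constants $\kappa_1,\kappa_2,C$, depending only on $C_0$, $\eta$, and the interpolation rule, with the following property. If*

$$
\varepsilon_h\le\kappa_2(1-\theta)^2h^2,\tag{6.1}
$$

*then $T^h$ has exactly one fixed point $u^h$ in the ball*

$$
\mathcal B^h=\{u:\|u-u^*\|\le\kappa_1(1-\theta)h^2\},
$$

*and the following statements hold.*

(a) *The function $V^h=I^hu^h$ has a unique greedy policy $g^h$, and*

$$
\|V^h-V^*\|+h\|g^h-g\|+h^2\|D^2(V^h-V^*)\|\le\frac{C\varepsilon_h}{1-\theta}.
$$

(b) *Successive approximations started in $\mathcal B^h$ satisfy*

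$$
\|u_n-u^h\|\le C_0\Big(\frac{1+\theta}2\Big)^n\|u_0-u^h\|.
$$

(c) *Policy iteration started in $\mathcal B^h$ is well defined and converges to $u^h$, with*

$$
\|u_{n+1}-u^h\|\le\frac C{(1-\theta)h^2}\,\|u_n-u^h\|^2.
$$

Since $\varepsilon_h=o(h^2)$, the hypotheses hold on all sufficiently fine grids under the conditions of Theorem 5.3. If $V^*$ is $C^p$, the errors are $O(h^p)$ in the value function and $O(h^{p-1})$ in the policy.

*Proof.* Define $\|u\|_*=\sup_n\theta^{-n}\|(\beta P_g)^nu\|$. Then $\|u\|\le\|u\|_*\le C_0\|u\|$, and $\beta P_g$ has norm at most $\theta$ for $\|\cdot\|_*$. Put $\rho=\kappa_1(1-\theta)h^2$ and

$$
\mathcal B_*=\{u:\|u-u^*\|_*\le3C_0\rho\}.
$$

Apply Lemma 4.1 with $U=V^*$. If $\kappa_1$ and $\kappa_2$ are small, then for $u,u'\in\mathcal B_*$ and $\gamma$ greedy for $u$,

$$
\|T^hu-T^hu'\|_*\le\tfrac{1+\theta}2\|u-u'\|_*,\qquad\|\beta P_\gamma\|_*\le\tfrac{1+\theta}2.\tag{6.2}
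$$

Also $\|T^hu^*-u^*\|_*\le C_0\varepsilon_h$. Take $\kappa_2\le\kappa_1/(2C_0)$. Then $T^h$ is a contraction of $\mathcal B_*$ into itself, and its fixed point satisfies

$$
\|u^h-u^*\|\le\frac{2C_0\varepsilon_h}{1-\theta}\le\rho.
$$

As $\mathcal B^h\subset\mathcal B_*$, this proves existence, uniqueness, and (b). The bounds in (a) follow from (4.3) and (4.4).

Decrease $\kappa_2$ so that $\|D^2(V^h-V^*)\|\le\eta/2$. The objective in (3.1) under $V^h$ is then strongly concave in $k'$, with modulus $\eta/2$. Hence $g^h$ is unique. The argument for (3.2), together with (4.3), shows that every $\gamma$ greedy for $u$ satisfies

$$
\|P_\gamma-P_{g^h}\|\le Ch^{-2}\|u-u^h\|.\tag{6.3}
$$

Now let $\|u-u^h\|\le2\rho$, so that $u\in\mathcal B_*$. By (6.2), $I-\beta P_\gamma$ has an inverse of norm at most $2C_0/(1-\theta)$. The next policy iterate $u^+$ satisfies

$$
(I-\beta P_\gamma)(u^+-u^h)=T^hu-T^hu^h-\beta P_\gamma(u-u^h).
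$$

By (4.6), the right-hand side lies between $\beta(P_{g^h}-P_\gamma)(u-u^h)$ and $0$. Thus (6.3) gives the quadratic bound in (c). If $\kappa_1$ is small enough, that bound implies $\|u^+-u^h\|\le\frac12\|u-u^h\|$, and the argument can be repeated. □

*Remark 6.2.* If the optimal policy is a contraction, Theorem 5.4 allows $\theta=\beta$. The constants $C_0$ and $h_0$ are then uniform over any $C^1$-compact family of such policies, whatever the discount factors. Subject to (6.1), the error bound has the factor $1/(1-\beta)$ familiar from linear interpolation, and the constant in (c) has the order found by Santos and Rust. No condition is imposed on the position of the policy relative to the nodes.

### 6.2. Initial functions independent of the grid

The ball $\mathcal B^h$ shrinks with $h$. We now show that successive approximations find it from any regular initial function.

THEOREM 6.3. *Assume the conditions of Theorem 5.3, and let $U_0$ be regular. For all sufficiently small $h$, successive approximations started at the nodal values of $U_0$ converge to $u^h$. They enter $\mathcal B^h$ after $O(\log(1/h))$ steps, and*

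$$
\sup_n\|u_n-T^nU_0\|=o(h^2).
$$

*Proof.* By Lemma 3.1, $\{U_n\}$ is relatively compact in $C^2$. Hence $\bar\varepsilon=\sup_n\varepsilon_h(U_n)=o(h^2)$. Put $e_n=u_n-U_n$ at the nodes. Lemma 4.1 gives

$$
e_{n+1}=\beta P_{g_n}e_n+r_n,\qquad\|r_n\|\le\bar\varepsilon+Ch^{-2}(\|e_n\|+\bar\varepsilon)\|e_n\|.
$$

All but finitely many $g_n$ are within $\delta_0$ of $g$ in $C^1$. By Theorem 5.3 and (4.3), there is a constant $C_1$ independent of $h$ such that

$$
\beta^{n-m}\|P_{g_{n-1}}\cdots P_{g_m}\|\le C_1\theta^{n-m}\quad(n\ge m).
$$

Set $\delta=2C_1\bar\varepsilon/(1-\theta)$. For small $h$, the bound $\|e_n\|\le\delta$ implies $\|r_n\|\le2\bar\varepsilon$. Since $e_0=0$, induction gives $\|e_n\|\le\delta$ for all $n$. Therefore

$$
\|u_n-u^*\|\le\beta^n\|U_0-V^*\|+o(h^2),
$$

and Theorem 6.1(b) applies after $O(\log(1/h))$ steps. □

Policy iteration can be initialized from a coarser grid.

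COROLLARY 6.4. *Assume the conditions of Theorem 5.3, let $V^*$ be $C^p$, and fix $1<\nu<2p/(p+2)$. There is a constant $C_2$ such that the following holds for all small grid sizes $H$ and all $h\in[H^\nu,H]$. If $\|V-V^*\|\le C_2H^p$, one policy iteration step on the grid of size $h$, started from $V$, returns a spline within $C_2h^p$ of $V^*$.*

*Proof.* Choose $C_2$ with $\|V^h-V^*\|\le(C_2-1)h^p$ for all small $h$. Since $2\nu<p$, the starting vector lies in $\mathcal B^h$ for small $H$. After one step, its distance from $u^h$ is $O(h^{-2}H^{2p})$. This is $o(h^p)$ because $2p/\nu>p+2$. □

Thus, after the problem has been solved on one fixed, sufficiently fine grid, $O(\log\log(1/h))$ policy steps on successively finer grids attain accuracy $O(h^p)$.

## 7. An example with five or more capital stocks

We now show that the restriction $\ell\le4$ cannot be relaxed. The example alternates a long run of small translations with one expansion. The translations disperse the weights with almost no loss of Euclidean norm. The expansion then separates them, so that the next run multiplies their absolute sum again.

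THEOREM 7.1. *Let $\ell\ge5$, and let $p\ge4$ be even. For every $\beta$ sufficiently close to one, there are an integer $q$ and a model satisfying Assumptions 1–3, with $V^*$ quadratic in $k$, such that*

$$
\limsup_{h\to0}\big\|(\beta P_g)^{n(q+1)}\big\|\ge2^n\quad\text{for every }n.\tag{7.1}
$$

In this model $\varepsilon_h=0$, so $u^*$ is a fixed point of $T^h$ on every grid. By (4.5), the derivative of $T^h$ at $u^*$ is $\beta P_g$. Hence no bound $\|u_n-u^*\|\le C\|u_0-u^*\|$ can hold for successive approximations with $C$ independent of $n$ and $h$, however small the neighborhoods of $u^*$ are taken.

*Proof.* **Step 1: Dispersion in one dimension.** Work in the convolution algebra on $\mathbb Z$ with norm $\|c\|_a=\sum_j|c(j)|e^{a|j|}$. Put $\alpha_b(j)=\phi(b-j)$ and $d(j)=\phi'(-j)$. Then $\alpha_b=\delta_0+bd+O(b^2)$ in this norm. For each positive integer $\tau$, it follows that

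$$
\chi_q:=(\alpha_{\tau/q})^{*q}\to\chi:=\exp(\tau d)\quad\text{as }q\to\infty.
$$

Since $d$ is odd, $\widehat d=i\omega$ for a real, smooth, periodic function $\omega$. Reproduction of linear functions gives $\omega'(0)=1$. So $\omega$ is not constant, and $|\omega''|$ is bounded away from zero on some interval $\mathcal I$.

Van der Corput's lemma states that $|\int_{\mathcal I}e^{i\psi}|\le8\mu^{-1/2}$ for a smooth real function $\psi$ with $|\psi''|\ge\mu>0$ on $\mathcal I$ (Stein (1993), Chapter VIII). Since $\widehat\chi=e^{i\tau\omega}$, we obtain

$$
|\mathcal I|=\sum_j\chi(j)\int_{\mathcal I}e^{ij\xi-i\tau\omega(\xi)}\,d\xi\le C\tau^{-1/2}\sum_j|\chi(j)|.
$$

Thus $\sum_j|\chi(j)|\ge\kappa\sqrt\tau$ for some $\kappa>0$ independent of $\tau$. On the other hand, $\|\chi\|_a\le e^{\tau\|d\|_a}$. For an integer $R\ge\|d\|_a/a$, this implies $\sum_{|j|>R\tau}|\chi(j)|\le1$.

Set $L=2R\tau+1$ and $\sigma=\kappa\sqrt\tau-3$. Fix $\tau$ so large that $\sigma^5\ge4L^2$. For all large $q$,

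$$
\sum_{|j|\le R\tau}|\chi_q(j)|-\sum_{|j|>R\tau}|\chi_q(j)|\ge\sigma.
$$

The translates of $[-R\tau,R\tau]$ by multiples of $L$ are disjoint. Therefore

$$
\sum_j|(\chi_q*c)(j)|\ge\sigma\sum_j|c(j)|\quad\text{for every summable }c\text{ supported on }L\mathbb Z.\tag{7.2}
$$

Let $q$ be the smallest integer with $\beta^{q+1}L^2<1$. If $\beta$ is close to one, then $q$ is large enough for (7.2), and $\beta^{q+1}L^2\ge\beta\ge1/2$. Hence

$$
\beta^{q+1}\sigma^\ell\ge2.\tag{7.3}
$$

**Step 2: The model.** Let $Z=\{0,\dots,q\}$, with the deterministic transition $z\mapsto z+1$ modulo $q+1$. Choose smooth maps $\psi_z$ from $\mathbb R$ into a compact subset of $(0,1)$, with Lipschitz constants $\lambda_z$, as follows.

- For $z<q$, let $\psi_z(x)=x+1/(4q)$ on $[1/8,5/8]$, with $\lambda_z=1$.
- For $z=q$, let $\psi_q(x)=1/4+L(x-1/2)$ near $1/2$, with $\lambda_q=L$.

Let $\Psi_z$ apply $\psi_z$ to each of the $\ell$ coordinates. Since $\prod_z\beta\lambda_z^2<1$, there are positive numbers $w_z$ and $\zeta_z$ such that

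$$
\beta w_{z+1}<\zeta_z<w_z/\lambda_z^2.
$$

We construct a return function with policy $\Psi_z$, in the spirit of Boldrin and Montrucchio (1986) and Mitra and Sorger (1999). Put $\Omega_z=K\times K$ and

$$
\Delta(k,k',z)=\max_{y\in\mathbb R^\ell}\Big\{\frac{\zeta_z}2|k'-\Psi_z(y)|^2-\frac{w_z}2|k-y|^2\Big\},
$$

$$
v(k,k',z)=-\frac{w_z}2|k|^2+\frac{\beta w_{z+1}}2|k'|^2-\Delta(k,k',z).
$$

The function $-v$ is a maximum of functions that are affine in $k$ and have Hessian $(\zeta_z-\beta w_{z+1})I$ in $k'$, with no cross terms. This gives Assumption 2.

Taking $y=k$ shows that $\Delta\ge\frac{\zeta_z}2|k'-\Psi_z(k)|^2$. If $k'=\Psi_z(k)$, then $\zeta_z\lambda_z^2<w_z$ implies that $\Delta=0$ and that $y=k$ is the unique maximizer and is nondegenerate. By the implicit function theorem, $v$ is smooth near the graph of $\Psi_z$. Substitution in (3.1) shows that

$$
V^*(k,z)=-\frac{w_z}2|k|^2,\qquad g(k,z)=\Psi_z(k).
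$$

Assumptions 1–3 therefore hold.

**Step 3: Growth of the weights.** Let $h=1/M$ with $M\equiv4\tau\pmod{4q}$. Start at $z_0=0$ from the node whose coordinates all equal $1/4$. The optimal path is periodic, with coordinates $1/4+z/(4q)$ in state $z$. Measured in cells, their fractional parts are those of $z\tau/q$, independently of $M$.

By Lemma 5.2, the corresponding row of $P_g^{n(q+1)}$ converges in $\ell^1$, after translation, to the $\ell$-fold tensor product of one-dimensional weights (5.1). In each cycle, the first $q$ steps convolve these weights with an integer translate of $\chi_q$. The last step moves the weight at $j$ to $Lj$.

Every cycle thus begins with weights supported on $L\mathbb Z$. By (7.2), it multiplies their absolute sum by at least $\sigma$. The limiting row has absolute sum at least $\sigma^{\ell n}$, and (7.3) yields (7.1). □

## 8. Concluding remarks

For smooth, strongly concave growth models with interior solutions, monotonicity of the interpolation rule is not needed for local convergence on fine uniform grids. Up to four capital stocks, the same concavity that makes the value function twice differentiable also controls the negative weights of the spline. From five stocks on, some further restriction on the optimal dynamics is necessary for uniform stability, and condition (5.4) is sufficient.

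The results have several limitations. The threshold $h_0$ comes from a compactness argument and is not explicit. We do not claim uniqueness outside $\mathcal B^h$ or convergence from arbitrary initial data. The exogenous state is a finite chain, and the error from approximating a continuous shock is not studied. Theorem 7.1 shows that perturbations can be amplified without bound as the grid is refined, but it does not show divergence on a fixed grid.

The most useful extension would allow occasionally binding constraints. The second derivative of $V^*$ may then jump, so that $\varepsilon_h$ is of exact order $h^2$ and (6.1) need not hold on any grid. Whether the unmodified spline algorithms converge in that case remains open.
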